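\documentclass[a4paper, 10pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{lmodern}
\allowdisplaybreaks[4]

\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{assu}{Assumption}

\title{\LARGE \bf
A Trace Law for the Memory Power of Memory-Limited Partially Observable Stochastic Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the LQG problem of memory-limited partially observable stochastic control (ML-POSC), the controller acts through a noisy finite-dimensional memory and pays a quadratic cost for steering it. The partially observable Riccati equation of Tottori and Kobayashi does not tell us how small this memory power can be. We study this question for time-invariant systems with nondegenerate memory noise and initial law. Every stabilizing controller, including nonlinear and time-varying ones, needs memory power at least $2\lambda\max\{\tr A,0\}$. Here $A$ is the plant matrix, and $\lambda$ is the smallest eigenvalue of the product of the memory cost and memory noise matrices. For almost every plant and every memory that receives the observation, this bound is the exact infimum, and periodic linear controllers that read one memory coordinate approach it. Stable modes therefore cancel unstable ones, in contrast with the data-rate theorem. For these plants, with positive definite state cost and nonzero plant noise, the optimal long-run cost under a large memory weight $\mu$ has order $1$, $\sqrt{\mu}$, or $\mu$ according as $\tr A$ is negative, zero, or positive. We also give a second-order plant on which all constant-gain linear controllers lose an unbounded factor.
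\end{abstract}

\section{INTRODUCTION}
A physical memory fluctuates, and steering it takes effort. When a controller has to stabilize a plant through such a memory, it is natural to ask how much of this effort is unavoidable.

Memory-limited partially observable stochastic control (ML-POSC), introduced by Tottori and Kobayashi \cite{TK22}, makes this question precise. The memory is a controlled diffusion driven by the observation, and the plant input depends only on time and the current memory. In the Linear-Quadratic-Gaussian (LQG) case, the drift applied to the memory has a quadratic cost. We call the long-run average of this cost the memory power. The solution proposed in \cite{TK22} is a linear controller obtained from the partially observable Riccati equation. Later work studied steady states of related models and found transitions at which the memory control is switched off \cite{TK25a,TK25b}.

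However, this equation is only a necessary condition for optimality \cite{TK23}. The controller forgets, so nonlinear strategies cannot be ruled out \cite{Wit68}. The equation thus does not say how far its solution can be improved, or which feature of the plant makes memory control necessary.

The established limits concern other resources. The data-rate theorem \cite{NE04,TM04} and its signal-to-noise version \cite{BMF07} constrain a communication channel, and their thresholds depend on the unstable eigenvalues alone. Memory measured in bits is treated in \cite{KES26}. Entropy balances relate information flow to dissipation in filtering and feedback \cite{MN05,HS14}. Recently, Leighton et al.\ \cite{LBE26} bounded the information rate and the energetic cost of steady-state feedback by the entropy rate of the uncontrolled system, and showed that time-reversal protocols can attain the information bound. To our knowledge, the least memory power of ML-POSC has not been determined.

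In this work, we determine it for almost every time-invariant plant, assuming that the memory noise and the initial law are nondegenerate and that the observation enters the memory. It equals
\begin{align}
	2\lambda\max\{\tr A,0\},\label{eq: law}
\end{align}
where $A$ is the plant matrix and $\lambda$ depends only on the cost and the noise of the memory. The lower bound holds for every plant, every memory dimension, and every measurable controller. Equality holds under a minimality assumption when the relative degree is one. For higher relative degree, we prove (\ref{eq: law}) up to a factor that depends only on that degree. We then deduce the growth of the optimal LQG cost as memory control becomes expensive, and show that constant gains can miss it by an unbounded factor.

The lower bound is an entropy balance in the tradition of \cite{Fol85,MN05,HS14,LBE26}. The main contribution is the matching construction, which removes the entropy of a plant of any dimension through one noisy coordinate with asymptotically no waste. It uses time-varying output feedback, as in Brockett's stabilization problem, where trace conditions are familiar \cite{Bro99,Leo01,MA04}. We derive the required controllability statement from \cite{Bro83,SM93,SMT95}, following the strategy of \cite{SS11}. It serves only as a tool here.

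The remaining sections are arranged as follows.
Sec. \ref{sec: review} recalls the model.
Sec. \ref{sec: power} states the lower bound and the trace law.
Sec. \ref{sec: expensive} treats the LQG problem with expensive memory.
Sec. \ref{sec: examples} gives examples, and Sec. \ref{sec: conclusion} lists what remains open.
The proofs are collected in the Appendix.

\section{REVIEW OF THE LQG PROBLEM WITH MEMORY LIMITATION}\label{sec: review}
This section recalls the model of \cite[Sec. VI]{TK22}, with constant coefficients.

\subsection{Problem formulation}
The state $x_{t}\in\mb{R}^{d_{x}}$, the observation $y_{t}\in\mb{R}^{d_{y}}$, and the memory $z_{t}\in\mb{R}^{d_{z}}$ satisfy
\begin{align}
	dx_{t}&=(Ax_{t}+Bu_{t})dt+\sigma d\omega_{t},\label{eq: x}\\
	dy_{t}&=Hx_{t}dt+\gamma d\nu_{t},\\
	dz_{t}&=v_{t}dt+\kappa dy_{t}+\eta d\xi_{t},\label{eq: z}
\end{align}
where $\omega,\nu,\xi$ are independent standard Wiener processes. We write $s_{t}=(x_{t},z_{t})$, $\Sigma_{t}=\Cov(s_{t})$, and
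\begin{align}
	C:=\kappa H,\qquad N:=\kappa\gamma\gamma^{\top}\kappa^{\top}+\eta\eta^{\top}.
\end{align}
Throughout, $N\succ0$, and $s_{0}$ is Gaussian and independent of the noises, with $\Sigma_{0}\succ0$.

A control is a pair of Borel functions $u_{t}=u(t,z_{t})\in\mb{R}^{d_{u}}$ and $v_{t}=v(t,z_{t})\in\mb{R}^{d_{z}}$, together with a weak solution of (\ref{eq: x})--(\ref{eq: z}) for which $\mb{E}\int_{0}^{T}(|u_{t}|^{2}+|v_{t}|^{2})dt<\infty$ on each horizon considered. Its cost is
\begin{align}
	J_{T}^{\mu}[u,v]:=\mb{E}\left[\int_{0}^{T}\left(x_{t}^{\top}Qx_{t}+u_{t}^{\top}Ru_{t}+\mu\,v_{t}^{\top}Mv_{t}\right)dt+x_{T}^{\top}Px_{T}\right],
\end{align}
where $Q,P\succeq0$ and $R,M\succ0$. We have inserted the weight $\mu>0$ in order to vary the price of memory control.

\subsection{Partially observable Riccati equation}
The controller of \cite{TK22} is affine in $z$. Its gains come from a forward equation for $\Sigma_{t}$ coupled with a backward matrix equation, the partially observable Riccati equation. We need only the fact that a steady state of this pair gives a constant-gain control
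\begin{align}
	u(t,z)=Kz+u^{0}(t),\qquad v(t,z)=Lz+v^{0}(t),\label{eq: constant}
\end{align}
with constant matrices $K,L$ and deterministic offsets $u^{0},v^{0}$.

\section{MINIMAL MEMORY POWER}\label{sec: power}
This section defines the least memory power needed for stabilization and evaluates it.

\subsection{Problem formulation}
A control on $[0,\infty)$ is stabilizing if $\limsup_{T\to\infty}T^{-1}\mb{E}\int_{0}^{T}(|x_{t}|^{2}+|u_{t}|^{2})dt<\infty$. We define
\begin{align}
	\mcal{P}[u,v]:=\limsup_{T\to\infty}\frac{1}{T}\mb{E}\int_{0}^{T}v_{t}^{\top}Mv_{t}dt,\qquad
	\mcal{P}^{*}:=\inf_{(u,v)\ \mathrm{stabilizing}}\mcal{P}[u,v].
\end{align}
The memory enters our bounds through the number
\begin{align}
	\lambda:=\lambda_{\min}(MN)=\min_{v\neq0}\frac{v^{\top}Mv}{v^{\top}N^{-1}v}=\min_{q\neq0}\frac{q^{\top}Nq}{q^{\top}M^{-1}q}.\label{eq: lambda}
\end{align}

\subsection{Lower bound}
The first result holds on any finite horizon and for any plant.

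\begin{theo}\label{theo: lower}
Every control satisfies
\begin{align}
	\mb{E}\int_{0}^{T}v_{t}^{\top}N^{-1}v_{t}dt\ \geq\ 2T\tr A+\int_{0}^{T}\frac{\tr(\sigma\sigma^{\top})}{\mb{E}|x_{t}|^{2}}dt-\log\frac{\det\Sigma_{T}}{\det\Sigma_{0}}.\label{eq: lower}
\end{align}
\end{theo}

\begin{proof}
See Appendix A.
\end{proof}

The reason is that $u(t,z)$ shears the $(x,z)$-space and cannot change volume. The entropy produced by the plant must therefore be removed by $v$, which works against the memory noise.

\subsection{Trace law}
For the converse, the plant must be accessible through the memory.

\begin{assu}\label{assu}
For some $q\in\mb{R}^{d_{z}}$ and $g\in\mb{R}^{d_{u}}$, the rational function $\zeta^{-1}q^{\top}C(\zeta I-A)^{-1}Bg$ has McMillan degree $d_{x}+1$.
\end{assu}

Equivalently, some scalar channel $(A,Bg,q^{\top}C)$ is controllable and observable and has no zero at the origin. The relative degree $r$ is the least integer $r\geq1$ with $CA^{r-1}B\neq0$. If $\kappa\neq0$, then Assumption \ref{assu} and $r=1$ hold for all $(A,B,H)$ outside a proper algebraic set, and hence for almost every plant.

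\begin{theo}\label{theo: law}
For every plant, $\mcal{P}^{*}\geq2\lambda\max\{\tr A,0\}$. Under Assumption \ref{assu}, the following also hold.

(i) If $r=1$, then
\begin{align}
	\mcal{P}^{*}=2\lambda\max\{\tr A,0\}.
\end{align}

(ii) For any $r$, $\mcal{P}^{*}\leq2\Gamma_{r}\lambda\max\{\tr A,0\}$, where $\Gamma_{r}<\infty$ depends only on $r$.

(iii) If $\sigma\neq0$, a stabilizing control with $v\equiv0$ exists if and only if $\tr A<0$.

\noindent The upper bounds and the existence claim are obtained with controls that are linear in one scalar projection of $z$ and have periodic, piecewise constant gains.
\end{theo}

\begin{proof}
See Appendices B and C.
\end{proof}

The controller alternates between two phases. In the transport phase, $v=0$, and the plant input permutes the directions in which uncertainty has accumulated. In the short erasure phase, for $r=1$, a high gain makes the memory and one plant coordinate oscillate rapidly, while $v$ damps the memory. In units where the memory noise is $1$, the damping rate is close to the reciprocal of the memory variance. This drift reverses the diffusion of the memory, and it removes entropy at the lowest price that Theorem \ref{theo: lower} allows.

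\subsection{Comparison with communication constraints}
Stabilization by constant state feedback over a Gaussian channel with unit noise intensity requires input power above $2\sum_{i}\max\{\mathrm{Re}\,\lambda_{i}(A),0\}$ \cite{BMF07}. In Theorem \ref{theo: law}, the maximum is taken after the sum. A channel has to carry information about every unstable mode. A memory is charged only for the entropy that it removes, and the controller can pass entropy to the stable modes, which dissipate it at no memory cost. Note also that in (i) additional memory dimensions help only if they lower $\lambda$.

\section{LQG PROBLEM WITH EXPENSIVE MEMORY}\label{sec: expensive}
This section applies the trace law to the optimal cost per unit time,
\begin{align}
	\bar{J}(\mu):=\limsup_{T\to\infty}\frac{1}{T}\inf_{u,v}J_{T}^{\mu}[u,v].
\end{align}

\subsection{Growth of the optimal cost}

\begin{theo}\label{theo: growth}
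Suppose that Assumption \ref{assu} holds, $Q\succ0$, and $\sigma\neq0$. As $\mu\to\infty$,
\begin{align}
	\bar{J}(\mu)\asymp\begin{cases}1&(\tr A<0),\\ \sqrt{\mu}&(\tr A=0),\\ \mu&(\tr A>0).\end{cases}
\end{align}
If $\tr A>0$ and $r=1$, then $\bar{J}(\mu)/\mu\to2\lambda\tr A$.
\end{theo}

\begin{proof}
See Appendix D.
\end{proof}

\subsection{Comparison with constant gains}
Since the data do not depend on time, one might expect a steady state of the partially observable Riccati equation to be nearly optimal on long horizons. This fails for the plant
\begin{align}
	A=\begin{pmatrix}0&1\\10&-3\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad H=\begin{pmatrix}-1&1\end{pmatrix},\qquad H(\zeta I-A)^{-1}B=\frac{\zeta-1}{(\zeta-2)(\zeta+5)}.\label{eq: example}
\end{align}

\begin{theo}\label{theo: constant}
Consider (\ref{eq: example}) with any $d_{z}$ and any $\kappa\neq0$. Every stabilizing control of the form (\ref{eq: constant}) has $\mcal{P}[u,v]>2\lambda$, whereas a periodic linear control stabilizes the plant with $v\equiv0$. Hence, if $Q\succ0$, every control (\ref{eq: constant}) has long-run average cost at least $2\lambda\mu$, while $\bar{J}(\mu)$ is bounded.
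\end{theo}

\begin{proof}
See Appendix E.
\end{proof}

Stabilizing constant gains do exist here. For $d_{z}=1$ and $\kappa=1$, the choice $K=-19$, $L=2$ gives the Hurwitz polynomial $\zeta^{3}+\zeta^{2}+3\zeta+1$.

\section{EXAMPLES}\label{sec: examples}
This section evaluates the law for the two systems simulated in \cite{TK22} and for a plant with two modes. In each case $d_{z}=1$ and $\kappa=M=N=1$.

The first system is $dx_{t}=(x_{t}+u_{t})dt+d\omega_{t}$, $dz_{t}=(x_{t}+v_{t})dt+d\nu_{t}$. Theorem \ref{theo: law} gives $\mcal{P}^{*}=2$. The upper bound can be checked by hand. For $k>0$, the control $u=-(k+2)z$, $v=-2z$ has characteristic polynomial $\zeta^{2}+\zeta+k$, stationary memory variance $(k+2)/(2k)$, and memory power $2+4/k$.

The second system is $dx_{t}=u_{t}dt+d\omega_{t}$, $dz_{t}=x_{t}dt+d\nu_{t}$, without memory control. Here $\tr A=0$. No control function $u(t,z)$ stabilizes it on the infinite horizon, although any positive budget of memory power would suffice.

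Finally, let $A=\diag(2,-\alpha)$ with $\alpha>0$, $B=(1,1)^{\top}$, and $H=(2,-1)$. Then $\mcal{P}^{*}=2\max\{2-\alpha,0\}$, while the channel threshold of \cite{BMF07} is $4$ for every $\alpha$.

\section{CONCLUSION}\label{sec: conclusion}
Under Assumption \ref{assu} and relative degree one, the least memory power for stabilization is $2\lambda\max\{\tr A,0\}$, and no nonlinear controller can reduce it. Approaching it may require time-varying gains, even for a time-invariant problem. When $\sigma\neq0$ and $\tr A\geq0$, it also requires large state variance, by (\ref{eq: lower}).

Three questions remain. We do not know whether $\Gamma_{r}=1$ is possible for $r\geq2$. We have not determined the second term of $\bar{J}(\mu)$ when $\tr A>0$. For plants that violate Assumption \ref{assu}, such as those with noncyclic $A$, we have proved only the lower bound.

\section*{APPENDIX}
\subsection{Proof of Theorem \ref{theo: lower}}
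The control is only measurable and $\sigma$ may be singular, so we first smooth the law. Let $n_{x},n_{z}$ be standard Gaussian vectors, independent of each other and of the system. For $\epsilon,\delta>0$, put
\begin{align}
	\tilde{x}_{t}:=x_{t}+\epsilon e^{tA}n_{x},\qquad\tilde{z}_{t}:=z_{t}+\delta n_{z},\qquad\tilde{v}_{t}:=v_{t}-\epsilon Ce^{tA}n_{x}.
\end{align}
The process $\tilde{s}_{t}=(\tilde{x}_{t},\tilde{z}_{t})$ has drift $\beta_{t}=(A\tilde{x}_{t}+Bu_{t},\,C\tilde{x}_{t}+\tilde{v}_{t})$ and diffusion matrix $\mcal{D}=\diag(\sigma\sigma^{\top},N)$. Its density is $p_{t}(s)=\mb{E}\phi_{t}(s-s_{t})$, where $\phi_{t}$ is the density of $(\epsilon e^{tA}n_{x},\delta n_{z})$. This density is smooth, positive, and bounded. By Jensen's inequality, $|\log p_{t}(s)|\leq\mathrm{const}\,(1+|s|^{2})$ on $[0,T]$. The score $\pi_{t}:=\nabla\log p_{t}(\tilde{s}_{t})$ has components
\begin{align}
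	\pi_{t}^{x}=-\epsilon^{-1}e^{-tA^{\top}}\mb{E}[n_{x}|\tilde{s}_{t}],\qquad\pi_{t}^{z}=-\delta^{-1}\mb{E}[n_{z}|\tilde{s}_{t}].\label{eq: score}
\end{align}
It follows that $\mb{E}[\pi_{t}\tilde{s}_{t}^{\top}]=-I$ and $\mb{E}[\pi_{t}^{x}|\tilde{z}_{t}]=0$.

It\^{o}'s formula for $\phi_{t}(s-s_{t})$ gives $\partial_{t}p_{t}=-\nabla\cdot j_{t}$, where $j_{t}(s)=p_{t}(s)\mb{E}[\beta_{t}|\tilde{s}_{t}=s]-\frac{1}{2}\mcal{D}\nabla p_{t}(s)$ is smooth in $s$. By (\ref{eq: score}), $\int_{0}^{T}\!\int|j_{t}|^{2}/p_{t}\,ds\,dt<\infty$. Let $\psi_{k}(s)=\psi(s/k)$, where $\psi$ is a smooth compactly supported cutoff equal to one on the unit ball. Then
\begin{align}
	\left[\int\psi_{k}\,p_{t}\log p_{t}\,ds\right]_{0}^{T}=\int_{0}^{T}\!\!\int\left(\psi_{k}\nabla\log p_{t}+(1+\log p_{t})\nabla\psi_{k}\right)\cdot j_{t}\,ds\,dt.
\end{align}
The term with $\nabla\psi_{k}$ is at most a constant times $\int_{0}^{T}\!\int_{|s|\geq k}(1+|s|)|j_{t}|\,ds\,dt$, which tends to zero by the Cauchy--Schwarz inequality. Thus the entropy $h_{t}=-\int p_{t}\log p_{t}\,ds$ satisfies
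\begin{align}
	h_{T}-h_{0}=\int_{0}^{T}\mb{E}\left[-\beta_{t}\cdot\pi_{t}+\tfrac{1}{2}\pi_{t}^{\top}\mcal{D}\pi_{t}\right]dt.\label{eq: entropy}
\end{align}

We estimate the terms of (\ref{eq: entropy}). Since $\mb{E}[\pi_{t}\tilde{s}_{t}^{\top}]=-I$, the linear part $(A\tilde{x}_{t},C\tilde{x}_{t})$ of the drift contributes $\tr A$. Completing the square gives
\begin{align}
	-\tilde{v}_{t}\cdot\pi_{t}^{z}+\tfrac{1}{2}(\pi_{t}^{z})^{\top}N\pi_{t}^{z}\geq-\tfrac{1}{2}\tilde{v}_{t}^{\top}N^{-1}\tilde{v}_{t}.
\end{align}
We also have $\tr(\sigma\sigma^{\top})=-\mb{E}[\sigma^{\top}\pi_{t}^{x}\cdot\sigma^{\top}\tilde{x}_{t}]$ and $|\sigma^{\top}\tilde{x}_{t}|^{2}\leq\tr(\sigma\sigma^{\top})|\tilde{x}_{t}|^{2}$. Hence $\mb{E}|\sigma^{\top}\pi_{t}^{x}|^{2}\geq\tr(\sigma\sigma^{\top})/\mb{E}|\tilde{x}_{t}|^{2}$. Finally, since $\mb{E}[\pi_{t}^{x}|\tilde{z}_{t}]=0$,
\begin{align}
	\left|\mb{E}[Bu_{t}\cdot\pi_{t}^{x}]\right|\leq\|B\|\,\|\pi_{t}^{x}\|_{L^{2}}\,\left\|u_{t}-\mb{E}[u_{t}|\tilde{z}_{t}]\right\|_{L^{2}}.\label{eq: shear}
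\end{align}
By (\ref{eq: score}), $\|\pi_{t}^{x}\|_{L^{2}}$ is bounded independently of $\delta$ and $t\leq T$. The last factor is at most $\|u_{t}\|_{L^{2}}$. For any Lipschitz function $\varphi$, it is also at most $\|u(t,z_{t})-\varphi(z_{t})\|_{L^{2}}+\delta\sqrt{d_{z}}\,\mathrm{Lip}(\varphi)$. Lipschitz functions are dense in $L^{2}$ of the law of $z_{t}$. By dominated convergence, the time integral of (\ref{eq: shear}) therefore vanishes as $\delta\to0$ with $\epsilon$ fixed.

The vector $\tilde{s}_{0}$ is Gaussian with covariance at least $\Sigma_{0}$, and Gaussian laws maximize entropy for a given covariance. Consequently, as $\delta\to0$,
\begin{align}
	\log\frac{\det\Cov(\tilde{s}_{T})}{\det\Sigma_{0}}\geq2(h_{T}-h_{0})\geq2T\tr A+\int_{0}^{T}\frac{\tr(\sigma\sigma^{\top})}{\mb{E}|\tilde{x}_{t}|^{2}}dt-\mb{E}\int_{0}^{T}\tilde{v}_{t}^{\top}N^{-1}\tilde{v}_{t}dt-o(1).
\end{align}
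Letting $\delta\to0$ and then $\epsilon\to0$, and using Fatou's lemma, we obtain (\ref{eq: lower}).

\subsection{Auxiliary results on time-varying output feedback}
In this subsection, $(F,b,c)$ is a controllable and observable single-input single-output triple of dimension $d$. We assume that $\tr F=0$, that the relative degree $m$ is at least $2$, and that $cF^{m-1}b=1$. A gain is a piecewise constant function $k$ on a finite interval. Let $\mcal{S}$ be the semigroup of the transition matrices of $\dot{s}=(F+k(t)bc)s$ over all gains. Let $G$ be the connected Lie group whose Lie algebra is generated by $F$ and $bc$. We use three published facts.

(F1) $G$ is either $SL(d,\mb{R})$ or the group $Sp(\Omega)$ of a symplectic form $\Omega$ on $\mb{R}^{d}$ \cite{Bro83}, and $\mcal{S}$ has nonempty interior in $G$ \cite{JS72}.

(F2) A proper subsemigroup with nonempty interior of such a group leaves invariant a compact set with nonempty interior inside an open Bruhat cell of some nontrivial flag manifold \cite{SM93,SMT95}. Projecting to a Grassmannian gives the form that we use. There are $1\leq j<d$ and a compact invariant set $\mcal{C}$ with nonempty interior in the manifold $\mb{F}_{j}$ of $j$-planes, such that all members of $\mcal{C}$ are transverse to one fixed $(d-j)$-plane. For $Sp(\Omega)$, $j\leq d/2$ and $\mb{F}_{j}$ consists of the isotropic planes.

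(F3) If a linear map preserves a closed pointed convex cone with nonempty interior, its spectral radius is one of its eigenvalues \cite{Bir67}.

The model triple is the chain $(E,e_{m},e_{1}^{\top})$ on $\mb{R}^{m}$, where $Ee_{1}=0$ and $Ee_{i}=e_{i-1}$. We denote its group by $G_{m}$. For $\rho>0$, let
\begin{align}
	D_{\rho}:=\diag\left(\rho^{\,i-(m+1)/2}\right)_{i=1}^{m}\oplus I_{d-m}.
\end{align}

\begin{lemm}\label{lemm: basis}
There is a basis $e_{1},\dots,e_{d}$ in which the following hold. For the chain, the standard basis will do.

(a) $b=e_{m}$, $c=e_{1}^{\top}$, and $D_{\rho}^{-1}FD_{\rho}=\rho(E\oplus0)+O(1)$ for $\rho\geq1$.

(b) $D_{\rho}\in G$ for all $\rho>0$.

(c) For some renumbering $\hat{e}_{1},\dots,\hat{e}_{d}$ that permutes only the first $m$ vectors, the shift $\Theta\hat{e}_{i}:=\hat{e}_{i+2}$, with indices modulo $d$, belongs to $G$.
\end{lemm}

\begin{proof}
Put $e_{i}=F^{m-i}b$ for $i\leq m$. Let $U$ be their span, and let $W=\bigcap_{i=0}^{m-1}\ker cF^{i}$. The matrix $(cF^{i-1}e_{l})_{i,l\leq m}$ is triangular with unit diagonal, so $\mb{R}^{d}=U\oplus W$. Complete the basis inside $W$. Then $b=e_{m}$, $c=e_{1}^{\top}$, and
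\begin{align}
	Fe_{i}\in e_{i-1}+\mathrm{span}(e_{i},\dots,e_{m})\quad(2\leq i\leq m),\qquad FW\subset W\oplus\mb{R}e_{m}.
\end{align}
These relations imply (a). They survive if we add to any $e_{i}$, $i\leq m$, a combination of $e_{i+1},\dots,e_{m}$. If $G=SL(d,\mb{R})$, then (b) and (c) hold because $\det D_{\rho}=\det\Theta=1$.

Let $G=Sp(\Omega)$. Since $bc$ lies in its Lie algebra, $\Omega(b,\cdot)$ is a multiple of $c$, and we scale $\Omega$ so that they are equal. Then $\Omega(F^{i}b,\cdot)=(-1)^{i}cF^{i}$. Thus $W$ is the $\Omega$-orthogonal complement of $U$, and $m$ is even. For $i,l\leq m$, $\Omega(e_{i},e_{l})$ equals $0$ if $i+l>m+1$ and $\pm1$ if $i+l=m+1$. For $i=m/2,\dots,1$, and then for $l=m-i,\dots,i+1$, both in decreasing order, add a multiple of $e_{m+1-l}$ to $e_{i}$ so that $\Omega(e_{i},e_{l})=0$. Each operation changes only the pairings of $e_{i}$ with $e_{1},\dots,e_{l}$, so earlier zeros are kept. In the end, only the pairings with $i+l=m+1$ remain, which gives (b). Choose a symplectic basis of $W$, and list all basis vectors in pairs with $\Omega(\hat{e}_{2i-1},\hat{e}_{2i})=1$. This gives (c).
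\end{proof}

From now on, this basis is regarded as orthonormal. Running a gain $k$ at speed $\rho\geq1$ means applying $\rho^{m}k(\rho t)$. Suppose that $k$ has transition matrix $V$ for the chain. By (a) and $D_{\rho}^{-1}bcD_{\rho}=\rho^{1-m}e_{m}e_{1}^{\top}$, its transition matrix $\Phi$ for $(F,b,c)$ at speed $\rho$ satisfies
\begin{align}
	D_{\rho}^{-1}\Phi D_{\rho}=V\oplus I+O(1/\rho).\label{eq: fast}
\end{align}

\begin{lemm}\label{lemm: control}
$\mcal{S}=G$.
\end{lemm}

\begin{proof}
Suppose that $\mcal{S}\neq G$, and take $j$ and $\mcal{C}$ from (F2). We first show that
\begin{align}
	\text{for every $\Phi\in\mcal{S}$, the spectral radius of $\wedge^{j}\Phi$ is an eigenvalue of $\wedge^{j}\Phi$.}\label{eq: perron}
\end{align}
The wedge product with the transverse plane defines a linear form $\varphi$ on $\wedge^{j}\mb{R}^{d}$. Consider the decomposable vectors $\xi$ that represent members of $\mcal{C}$ and satisfy $\varphi(\xi)>0$. Every element of $\mcal{S}$ is joined to $I$ by a path in $\mcal{S}$, so this set is invariant. By compactness, $\varphi(\xi)\geq c_{0}|\xi|$ on it for some $c_{0}>0$. Its closed convex hull is therefore a pointed invariant cone. Since $\mcal{C}$ has interior in the connected analytic manifold $\mb{F}_{j}$, this cone spans the same subspace $\mcal{E}$ as all of $\mb{F}_{j}$. By (F3), the spectral radius of $\wedge^{j}\Phi$ on $\mcal{E}$ is an eigenvalue. For $SL(d,\mb{R})$, $\mcal{E}$ is the whole space. For $Sp(\Omega)$, the $j$ leading singular directions of $\Phi^{n}$ can be chosen to span an isotropic plane. Hence $\wedge^{j}\Phi^{n}$ has the same norm on $\mcal{E}$ as on the whole space, and the two spectral radii agree. This proves (\ref{eq: perron}).

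Consider first the chain, with the constant gain $k=(-1)^{j}$. The closed-loop eigenvalues are the $m$-th roots of $k$. The $j-1$ roots with largest real part have a real sum, and the next two are $e^{\pm\mathrm{i}\pi j/m}$. At time $\pi/\sin(\pi j/m)$, both eigenvalues of $\wedge^{j}\Phi$ of maximal modulus are therefore negative. This contradicts (\ref{eq: perron}), so the lemma holds for the chain.

In particular, some gain gives the chain a transition matrix with eigenvalues $-2,-1/2,1,\dots,1$. For a general triple, run this gain at speed $\rho\to\infty$. By (\ref{eq: fast}), the eigenvalues of $\Phi$ tend to $-2$, $-1/2$, and $d-2$ ones. For $1\leq j<d$, the only product of $j$ of these numbers that has maximal modulus is $-2$. This contradicts (\ref{eq: perron}) for large $\rho$.
\end{proof}

\begin{lemm}\label{lemm: loop}
Let $cf=1$. There are piecewise constant $k_{0},\ell_{0}$ on an interval $[0,\tau]$ such that the fundamental solution $\Phi_{0}(t)$ for the gain $k_{0}$ satisfies
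\begin{align}
	\Phi_{0}(\tau)=I,\qquad\int_{0}^{\tau}\ell_{0}\,\Phi_{0}^{-1}fc\,\Phi_{0}\,dt=I.\label{eq: loop}
\end{align}
\end{lemm}

\begin{proof}
The span $\mcal{V}$ of $\{\Phi^{-1}fc\,\Phi:\Phi\in G\}$ is invariant under conjugation by $G$, and the trace does not vanish on it. Because $G$ is semisimple, the traceless part of $\mcal{V}$ has an invariant complementary line. Conjugation preserves the trace, so this line commutes with $G$. By (F1), it consists of scalar matrices. Thus $I\in\mcal{V}$.

Choose finitely many elements of $G$ whose conjugates of $fc$ span $\mcal{V}$. By Lemma \ref{lemm: control}, there is a gain $k_{0}$ for which $\Phi_{0}(t)$ visits all of them and returns to $I$. As $\ell_{0}$ varies, the integrals in (\ref{eq: loop}) form a linear subspace. This subspace is closed, so it contains every $\Phi_{0}(t)^{-1}fc\,\Phi_{0}(t)$, and hence $I$.
\end{proof}

\subsection{Proof of Theorem \ref{theo: law}}
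We write $a=\tr A$.

\emph{Step 1: Lower bound.}
Suppose that $\mb{E}\int_{0}^{T}(|x_{t}|^{2}+|u_{t}|^{2}+|v_{t}|^{2})dt=O(T)$. The drift of $s_{t}$ is linear in $(x_{t},u_{t},v_{t})$, so $\mb{E}|s_{T}|^{2}=O(T^{2})$. Put $\mcal{X}_{T}=T^{-1}\int_{0}^{T}\mb{E}|x_{t}|^{2}dt$. Theorem \ref{theo: lower}, (\ref{eq: lambda}), and Jensen's inequality give
\begin{align}
	\frac{1}{T}\mb{E}\int_{0}^{T}v_{t}^{\top}Mv_{t}dt\geq2\lambda a+\frac{\lambda\tr(\sigma\sigma^{\top})}{\mcal{X}_{T}}-O\left(\frac{\log T}{T}\right).\label{eq: average}
\end{align}
This applies to every stabilizing control of finite power. It proves the lower bound and the necessity in (iii).

\emph{Step 2: Reduction to one memory coordinate.}
The pairs $(q,g)$ that satisfy Assumption \ref{assu} and $q^{\top}CA^{r-1}Bg\neq0$ form a nonempty Zariski open set, which is dense. We can therefore choose such a pair with $q^{\top}Nq=1$, $q^{\top}CA^{r-1}Bg=1$, and $\lambda_{q}:=1/(q^{\top}M^{-1}q)$ arbitrarily close to $\lambda$. We use the controls
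\begin{align}
	u=k(t)\,g\,q^{\top}z,\qquad v=-\lambda_{q}\,\ell(t)\,M^{-1}q\,q^{\top}z,
\end{align}
for which $v^{\top}Mv=\lambda_{q}\ell^{2}(q^{\top}z)^{2}$. Put $d=d_{x}+1$ and
\begin{align}
	F=\begin{pmatrix}A&0\\q^{\top}C&0\end{pmatrix}-\frac{a}{d}I,\quad b=\begin{pmatrix}Bg\\0\end{pmatrix},\quad f=\begin{pmatrix}0\\1\end{pmatrix},\quad c=\begin{pmatrix}0&1\end{pmatrix},\quad\Delta=\begin{pmatrix}\sigma\sigma^{\top}&0\\0&1\end{pmatrix}.
\end{align}
The triple $(F,b,c)$ satisfies the hypotheses of Appendix B with $m=r+1$. The second moment matrix $S$ of $(x_{t},q^{\top}z_{t})$ obeys
\begin{align}
	\dot{S}=F_{t}S+SF_{t}^{\top}+\Delta,\qquad F_{t}=F+\frac{a}{d}I+k(t)bc-\ell(t)fc.\label{eq: moment}
\end{align}
We pass to the basis of Lemma \ref{lemm: basis}, in which $f_{1}=\Delta_{11}=1$.

A block is a piecewise constant pair $(k,\ell)$ on a finite interval, and its energy is $\int\ell^{2}S_{11}dt$. Its memory cost is $\lambda_{q}$ times its energy. Both the energy and the final value of $S$ are affine functions of the initial value of $S$, and they are monotone for the order $\preceq$.

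\emph{Step 3: The case $a\leq0$.}
Take $k_{0},\ell_{0}$ from Lemma \ref{lemm: loop}. If $a<0$, the block $(k_{0},0)$ has transition matrix $e^{a\tau/d}I$. Repeating it keeps $S$ bounded with $v\equiv0$, which completes (iii). If $a=0$, the block $(k_{0},\epsilon\ell_{0})$ has transition matrix $(1-\epsilon)I+O(\epsilon^{2})$. For small $\epsilon>0$, repeating it gives
\begin{align}
	\limsup_{t\to\infty}\mb{E}(|x_{t}|^{2}+|u_{t}|^{2})=O(1/\epsilon),\qquad\mcal{P}[u,v]=O(\epsilon).\label{eq: critical}
\end{align}
Thus $\mcal{P}^{*}=0$ in both cases. We assume $a>0$ from now on.

\emph{Step 4: Rescaling.}
Running a block at speed $\rho$ means applying $(\rho^{m}k(\rho t),\rho\ell(\rho t))$. For a scale $\Lambda>0$, we define the frame $\rho$ by
\begin{align}
	X:=\Lambda^{-1}D_{\rho}^{-1}SD_{\rho}^{-1},\qquad\theta:=\rho t,\qquad\epsilon:=\rho^{m-2}/\Lambda.
\end{align}
We have $D_{\rho}^{-1}fcD_{\rho}=e_{1}e_{1}^{\top}+O(\rho^{-1/2})$ and $D_{\rho}^{-1}\Delta D_{\rho}^{-1}=\rho^{m-1}(e_{1}e_{1}^{\top}+O(\rho^{-1/2}))$. By Lemma \ref{lemm: basis}, (\ref{eq: moment}) becomes
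\begin{align}
	\frac{dX}{d\theta}&=\hat{F}X+X\hat{F}^{\top}+\epsilon\left(e_{1}e_{1}^{\top}+O(\rho^{-1/2})\right),\label{eq: scaled}\\
	\hat{F}&=\left(E+ke_{m}e_{1}^{\top}-\ell e_{1}e_{1}^{\top}\right)\oplus0+O\left(\rho^{-1}+|\ell|\rho^{-1/2}\right),\label{eq: scaled F}
\end{align}
and the energy equals $\epsilon^{-1}\int\ell^{2}X_{11}d\theta$.

\emph{Step 5: Transport.}
We claim that there are $T_{*}\in(0,\infty)$ and, for $\rho=2^{p}$, blocks with $\ell=0$ and durations $T_{p}\to T_{*}$ that act in the frame $\rho$ by
\begin{align}
	X\mapsto\Psi_{p}X\Psi_{p}^{\top}+O(\epsilon p),\qquad\Psi_{p}\to\chi\Theta,\qquad\chi:=e^{aT_{*}/d}.\label{eq: transport}
\end{align}
The blocks and the implied constant do not depend on $\Lambda$.

By Lemmas \ref{lemm: basis} and \ref{lemm: control} for the chain, there are gains $k_{\pm}$ whose chain transition matrices are the upper left $m\times m$ blocks of $D_{2}^{\pm1}$. Let $\Phi_{i}^{\pm}\in G$ be their transition matrices for $(F,b,c)$ at speed $2^{i}$. By (\ref{eq: fast}), the matrices
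\begin{align}
	D_{2^{i+1}}^{-1}\Phi_{i}^{+}D_{2^{i}},\qquad D_{2^{i-1}}^{-1}\Phi_{i}^{-}D_{2^{i}}\label{eq: factors}
\end{align}
equal $I+O(2^{-i})$, and they belong to $G$. Their telescoping products
\begin{align}
	Y_{p}=D_{2^{p}}^{-1}\Phi_{p-1}^{+}\cdots\Phi_{0}^{+},\qquad Z_{p}=\Phi_{1}^{-}\cdots\Phi_{p}^{-}D_{2^{p}}
\end{align}
therefore converge to elements $Y,Z$ of $G$. By Lemma \ref{lemm: control}, some gain $k_{*}$ has transition matrix $Y^{-1}\Theta Z^{-1}$.

The block runs $k_{-}$ at the speeds $2^{p},\dots,2$, then $k_{*}$ at speed $1$, and then $k_{+}$ at the speeds $1,\dots,2^{p-1}$. Its duration $T_{p}$ increases to a finite limit $T_{*}$. In the frame $2^{p}$, its transition matrix is $\Psi_{p}=e^{aT_{p}/d}Y_{p}Y^{-1}\Theta Z^{-1}Z_{p}$, which tends to $\chi\Theta$. By (\ref{eq: scaled}), a stage of speed $2^{i}\leq\rho$ adds noise of size $O(2^{i(m-2)}/\Lambda)=O(\epsilon)$ in its own frame. There are $2p+1$ stages, and all partial products of the factors (\ref{eq: factors}) are uniformly bounded. This proves (\ref{eq: transport}).

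\emph{Step 6: Erasure.}
Apply Lemma \ref{lemm: loop} to the chain with $f=e_{1}$, and let $k_{0},\ell_{0},\Phi_{0},\tau$ now denote the result. Put
\begin{align}
	\Xi_{0}=\int_{0}^{\tau}\Phi_{0}^{-1}e_{1}e_{1}^{\top}\Phi_{0}^{-\top}d\theta,\qquad w=\|\Xi_{0}\|,\qquad w'=\int_{0}^{\tau}\ell_{0}^{2}\,|\Phi_{0}^{\top}e_{1}|^{2}d\theta.
\end{align}
These quantities depend only on $m$. For $m=2$, we choose $k_{0}=-1$, $\ell_{0}=1/\pi$, and $\tau=2\pi$. Then $\Phi_{0}$ is a rotation, (\ref{eq: loop}) holds, $w=\pi$, and $w'=2/\pi$. Thus $ww'=2$ in this case.

Fix $\alpha>\alpha'>0$, $V\in G_{m}$, and a matrix $X_{W}\succeq0$ of size $d-m$. Let $n\to\infty$ through powers of two, and set
\begin{align}
	\rho=n^{2},\qquad\epsilon=\frac{\alpha-\alpha'}{wn},\label{eq: parameters}
\end{align}
which determines $\Lambda$. We claim that some block takes $X=\alpha VV^{\top}\oplus X_{W}$, in the frame $\rho$, to a final value $X'$ with
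\begin{align}
	X'\preceq\alpha'VV^{\top}\oplus X_{W}+o(1)I,\qquad\text{energy}\leq ww'\log(\alpha/\alpha')+o(1).\label{eq: erasure}
\end{align}

All parts of this block run at speed $\rho$. The first part has $\ell=0$ and chain transition matrix $V^{-1}$. It leads to $X_{0}=\alpha I_{m}\oplus X_{W}+O(\epsilon)$. Next, for $i=0,\dots,n-1$, we run
\begin{align}
	\left(k_{0},\ \frac{\epsilon w}{\alpha_{i}}\ell_{0}\right),\qquad\alpha_{i}:=\alpha-i\epsilon w,
\end{align}
and call the result $X_{i+1}$. By (\ref{eq: parameters}), the error in (\ref{eq: scaled F}) is $O(\epsilon^{2})$. By (\ref{eq: loop}), step $i$ therefore has transition matrix $(1-\epsilon w/\alpha_{i})I_{m}\oplus I+O(\epsilon^{2})$, and it adds the noise $\epsilon(\Xi_{0}\oplus0)+O(\epsilon^{2})$. These estimates are uniform in $i$. Now $\Xi_{0}\preceq wI_{m}$, and
\begin{align}
	\left(1-\frac{\epsilon w}{\alpha_{i}}\right)^{2}\alpha_{i}+\epsilon w=\alpha_{i+1}+O(\epsilon^{2}).
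\end{align}
Hence $X_{i}\preceq\alpha_{i}I_{m}\oplus X_{W}+\delta_{i}I$, where $\delta_{0}=O(\epsilon)$ and $\delta_{i+1}\leq(1+O(\epsilon^{2}))\delta_{i}+O(\epsilon^{2})$. Since $n=O(1/\epsilon)$, all $\delta_{i}$ are $O(\epsilon)$.

During step $i$, we have $X_{11}(\theta)\leq\alpha_{i}|\Phi_{0}(\theta)^{\top}e_{1}|^{2}+O(\epsilon)$. The total energy is thus at most
\begin{align}
	\sum_{i=0}^{n-1}\frac{1}{\epsilon}\left(\frac{\epsilon w}{\alpha_{i}}\right)^{2}\left(\alpha_{i}w'+O(\epsilon)\right)=ww'\sum_{i=0}^{n-1}\frac{\alpha_{i}-\alpha_{i+1}}{\alpha_{i}}+O(\epsilon)\leq ww'\log\frac{\alpha}{\alpha'}+O(\epsilon).
\end{align}
The last part has $\ell=0$ and chain transition matrix $V$. Since $\alpha_{n}=\alpha'$, this proves (\ref{eq: erasure}).

\emph{Step 7: Closing the cycle.}
Fix $\beta>\chi>1$. In the numbering $\hat{e}_{i}$ of Lemma \ref{lemm: basis}, put
\begin{align}
	X^{+}=\diag(1,\beta,\dots,\beta^{d-1}),\qquad X^{-}=\beta^{2}\Theta X^{+}\Theta^{\top}=\diag(\beta^{d},\beta^{d+1},\beta^{2},\dots,\beta^{d-1}).
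\end{align}
These matrices differ only in their first two diagonal entries. Let $X_{W}$ be their common lower right block of size $d-m$.

If $m=2$, we apply Step 6 with $V=\diag(\beta^{-1/4},\beta^{1/4})\in SL(2,\mb{R})=G_{2}$, $\alpha=\beta^{d+1/2}$, and $\alpha'=\beta^{1/2}$. If $m\geq3$, we apply it with $V=I$, $\alpha=\beta^{d+1}$, and $\alpha'=1$. In both cases,
\begin{align}
	X^{-}\preceq\alpha VV^{\top}\oplus X_{W},\qquad\alpha'VV^{\top}\oplus X_{W}\preceq X^{+}.
\end{align}
Define $\Gamma_{1}=1$ and $\Gamma_{r}=ww'$ for $r\geq2$, and note that $d+1\leq2d$. By monotonicity, erasure takes $X^{-}$ below $X^{+}+o(1)I$, with energy at most $2\Gamma_{r}d\log\beta+o(1)$.

We follow erasure by the transport block with $2^{p}=n^{2}$. Then $\epsilon p\to0$. By (\ref{eq: transport}), the whole cycle acts by an affine map $\mcal{T}(X)=\Psi X\Psi^{\top}+\Xi$, with $\Xi\succeq0$, that satisfies
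\begin{align}
	\mcal{T}(X^{-})\preceq(\chi/\beta)^{2}X^{-}+o(1)I\prec X^{-}
\end{align}
for large $n$. Hence $\Psi$ has spectral radius less than one. From any initial value, the iterates of $\mcal{T}$ converge to a fixed point that is at most $X^{-}$. Repeating the cycle therefore keeps $S$ bounded, so the control is stabilizing. The period is at least $T_{p}$, and
\begin{align}
	\mcal{P}[u,v]\leq\lambda_{q}\,\frac{2\Gamma_{r}d\log\beta+o(1)}{T_{p}}.
\end{align}
Let $n\to\infty$ and then $\beta\downarrow\chi$. Since $d\log\chi=aT_{*}$, the right-hand side tends to $2\Gamma_{r}\lambda_{q}a$. Letting $\lambda_{q}\to\lambda$ proves (i) and (ii).

\subsection{Proof of Theorem \ref{theo: growth}}
Each periodic control of Appendix C keeps $\mb{E}(|x_{t}|^{2}+|u_{t}|^{2})$ bounded. It therefore gives $\bar{J}(\mu)\leq\mathrm{const}+\mu\mcal{P}[u,v]$, with a constant independent of $\mu$. Hence $\bar{J}$ is bounded if $\tr A<0$, and $\limsup_{\mu\to\infty}\bar{J}(\mu)/\mu\leq2\Gamma_{r}\lambda\tr A$ if $\tr A>0$. If $\tr A=0$, (\ref{eq: critical}) with $\epsilon=\mu^{-1/2}$ gives $\bar{J}(\mu)=O(\sqrt{\mu})$.

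For the lower bounds, fix $\mu$, and take for each $T$ a control whose cost is within $1$ of the infimum. Its cost is $O(T)$, and $Q,R,M\succ0$, so (\ref{eq: average}) applies. Adding the state cost and minimizing over $\mcal{X}_{T}$ gives
\begin{align}
	\bar{J}(\mu)\geq2\mu\lambda\tr A+2\sqrt{\mu\lambda\,\lambda_{\min}(Q)\tr(\sigma\sigma^{\top})}.
\end{align}
This settles the cases $\tr A\geq0$. If $\tr A<0$, the right-hand side is positive for small $\mu$. Since $\bar{J}$ is nondecreasing, it stays away from zero as $\mu\to\infty$.

\subsection{Proof of Theorem \ref{theo: constant}}
The plant (\ref{eq: example}) satisfies Assumption \ref{assu} and has $\tr A=-3$. Step 3 of Appendix C provides the periodic control, and hence a bound on $\bar{J}$.

Consider a stabilizing control (\ref{eq: constant}) of finite power, with closed-loop matrix
\begin{align}
	\mcal{A}=\begin{pmatrix}A&BK\\ \kappa H&L\end{pmatrix}.
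\end{align}
As in Step 1, $\mb{E}|s_{T}|^{2}=O(T^{2})$. Since $\Sigma_{T}\succeq e^{T\mcal{A}}\Sigma_{0}e^{T\mcal{A}^{\top}}$, no eigenvalue of $\mcal{A}$ has positive real part. Thus $\det(I-\mcal{A})>0$. Because $H(I-A)^{-1}B=0$, the Schur complement of $I-A$ in $I-\mcal{A}$ is $I-L$. It follows that $\det(I-\mcal{A})=-6\det(I-L)$, and that the lower right block of $(I-\mcal{A})^{-1}$ is $(I-L)^{-1}$.

In particular, $\det(I-L)<0$, so $L$ has a real eigenvalue $\zeta_{0}>1$. Choose $q$ with $q^{\top}L=\zeta_{0}q^{\top}$ and $q^{\top}Nq=1$. Let $\phi(t)=q^{\top}(e^{t\mcal{A}})_{zz}N^{1/2}$ be the impulse response from the memory noise to $q^{\top}z$. Then $\int_{0}^{\infty}e^{-t}\phi(t)dt=q^{\top}N^{1/2}/(1-\zeta_{0})$. By the Cauchy--Schwarz inequality,
\begin{align}
	\liminf_{t\to\infty}\mathrm{Var}(q^{\top}z_{t})\geq\int_{0}^{\infty}|\phi(t)|^{2}dt\geq\frac{2}{(\zeta_{0}-1)^{2}}.
\end{align}
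Finally, $v^{\top}Mv\geq\lambda v^{\top}N^{-1}v\geq\lambda(q^{\top}v)^{2}$, and $\mathrm{Var}(q^{\top}v_{t})=\zeta_{0}^{2}\,\mathrm{Var}(q^{\top}z_{t})$. Therefore $\mcal{P}[u,v]\geq2\lambda\zeta_{0}^{2}/(\zeta_{0}-1)^{2}>2\lambda$. If $Q\succ0$, a control that is not stabilizing has infinite average cost, which gives the last assertion.

\end{document}
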